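# Escaping Saddle Points: a Proof with One Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schoenebeck and Yu proved that a stochastic process with step size $1/n$ and bounded, nondegenerate noise leaves a fixed neighborhood of a hyperbolic non-attracting point in $O(n\log n)$ steps with high probability. Their argument follows the process through $O(\log n)$ phases and uses several concentration inequalities.

We give a self-contained proof of about one page. It uses one quadratic form and the tangent line of the convex function $z+\sqrt{1+z^2}$. It yields an exponential tail bound for every $n\ge1$ and every initial state, and it needs the drift to be differentiable only at the fixed point. We also recover the matching lower bound and a corrected form of the global convergence theorem.

## 1 Introduction

Agent-based models and stochastic gradient descent with a constant step size are both described by the recursion

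$$X(k+1)=X(k)+\frac1n\big(f(X(k))+U(k+1)\big),\tag{SP}$$

with drift $f$ and centered noise $U$. For $O(n)$ steps, such a process stays close to a solution of

$$\frac{d}{dt}x=f(x).\tag{ODE}$$

Over longer times the two can separate. A solution of (ODE) that starts at a saddle point never moves, while noise eventually carries (SP) away. The main theorem of Schoenebeck and Yu [15, Theorem 4.3] says that this takes $O(n\log n)$ steps.

Their proof tracks the stable and unstable components of $X$ separately. The nonlinear part of $f$ couples the two, so their ratio must be controlled at every scale. Three lemmas do this: one to enter a cone around the unstable subspace, one to leave the region dominated by noise, and one to double the unstable component. The last uses a maximal inequality, Gronwall's lemma and concentration for a vector-valued Doob martingale. A union bound over $O(\log n)$ phases then joins the pieces.

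**Our results** We replace the phases by a single one-step inequality, valid in a whole ball around the fixed point. For a suitable indefinite quadratic form $Q$, the potential

$$\frac{1}{Z+\sqrt{1+Z^2}},\qquad Z=nQ(X),$$

shrinks in expectation by a factor $1-c/n$ at each step. Inside the ball it lies between $1/(4n)$ and $4n$. So the process remains there for $k$ steps with probability at most $16n^2e^{-ck/n}$ (Theorem 4.2).

The entire proof is in Section 4.2. It uses no concentration inequality, no invariant manifold and no comparison with (ODE). The remaining results are complements: the lower bound (Section 4.1) and convergence to an attracting point (Sections 4.3 and 5).

## 2 Related Work

**Escape times:** For diffusions, the logarithmic exit time and its sharp constant are due to Kifer [7], with refinements by Bakhtin [1]. Yang, Hu and Li [17] treat sequences of saddles of gradient diffusions. Li and Erdogdu [8] bound the tail of the exit time of Langevin diffusion from a noise-sized neighborhood of a saddle.

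In discrete time, Ge et al. [4] and Jin et al. [5] analyze perturbed gradient methods. Ramaswamy and Solanki [14] use the squared unstable coordinate as a submartingale, which leads to a bound of order $n^2$. Mossel [10] obtains $O(n\log n)$ consensus times for a class of birth-and-death chains. To our knowledge, [15] contains the only earlier proof of the $O(n\log n)$ bound for general drift and martingale noise. Like [15], we fix the dimension and do not seek sharp constants.

**Non-convergence to unstable points:** For decreasing step sizes, Nevel'son and Has'minskii [11] used Lyapunov functions to exclude unstable limits. Pemantle [12] introduced the stable manifold into this problem; see also Benaïm [2] and Raimond and Tarrès [13]. These theorems concern limits rather than exit times.

**Lyapunov functions:** We borrow three ideas.

- An indefinite quadratic form that increases along the flow is the classical instability device of Lyapunov and Chetaev [6, Chapter 4].
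- For reversible diffusions, Menz and Schlichting [9, Lemma 3.12] alter the curvature of the potential near a saddle so that the second-order term has a favorable sign; see also Son [16]. The weight $K$ in Lemma 4.3 serves the same purpose.
- Passing to the logarithm or reciprocal of a growing quantity is standard in drift analysis.

Our contribution is to combine these into one explicit potential that covers all the phases of [15].

## 3 Preliminaries

Let $f:\mathbb R^d\to\mathbb R^d$ be measurable and let $n\ge1$. The process $X$ satisfies (SP) and is adapted to a filtration $(\mathcal F(k))$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F(k)]$. We always assume

$$\mathbb E_k\,U(k+1)=0\qquad\text{and}\qquad\|U(k+1)\|\le D.\tag{1}$$

The noise is *nondegenerate on* a set $E$ if, for a constant $\alpha>0$ and all $k$,

$$\mathbb E_k\big[U(k+1)U(k+1)^\top\big]\succeq\frac{\alpha}{d}\,\mathbb I_d\qquad\text{whenever }X(k)\in E.\tag{2}$$

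Condition (2) is the hypothesis as it is used in the proof in [15] (inequality (24) there). The statement in [15] writes the conditioning on $X(k)$ alone. The two agree for Markov chains, and Appendix A shows that the theorem holds under that weaker reading for non-Markov processes too.

### 3.1 Dynamical systems

A *fixed point* is a zero of $f$. A fixed point $\beta$ is *hyperbolic* if $f$ is differentiable at $\beta$ and $A=\nabla f(\beta)$ has no eigenvalue on the imaginary axis. It is then *attracting* if all eigenvalues have negative real part, and *non-attracting* (a saddle or a repelling point) otherwise.

Let $P^s$ and $P^u$ be the spectral projections of $A$ for the eigenvalues with negative and positive real part. They commute with $A$ and sum to the identity. The matrices $e^{tA}P^s$ and $e^{-tA}P^u$ decay exponentially as $t\to\infty$. The point is non-attracting exactly when $P^u\ne0$.

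The drift is *gradient-like* if some $V\in\mathcal C^1(\mathbb R^d)$ satisfies $\nabla V\cdot f<0$ away from the fixed points.

### 3.2 Notations

Norms are Euclidean and $B(x,r)$ is an open ball. The first times $k\ge0$ with $X(k)\notin B$ and with $X(k)\in B$ are $T_e(B)$ and $T_h(B)$. Constants never depend on $n$ or $k$. In Section 4 the fixed point is $0$, and

$$\rho_k=\|X(k)\|^2+\frac1n .$$

## 4 Main results

### 4.1 Short term behavior

We first record the lower bound [15, Corollary 4.2]. It is not used in Section 4.2.

**Proposition 4.1** (Lower bound). *Suppose $\|f(x)\|\le L\|x\|$ on $B(0,r)$, and let $C_0=2L+L^2+D^2$. Then*

$$\Pr[T_e(B(0,r))\le k]\le r^{-2}e^{C_0k/n}\,\mathbb E\rho_0 .$$

*In particular, if $\|X(0)\|=O(n^{-1/2})$, an exit within $(n\log n)/(2C_0)$ steps has probability $O(n^{-1/2})$.*

*Proof.* Before the exit time $T$, (1) gives

$$\mathbb E_k\|X(k+1)\|^2\le(1+L/n)^2\|X(k)\|^2+D^2/n^2,$$

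so $\mathbb E_k\rho_{k+1}\le(1+C_0/n)\rho_k$. Hence $r^2\Pr[T\le k]\le\mathbb E\rho_{\min(k,T)}\le e^{C_0k/n}\,\mathbb E\rho_0$. □

### 4.2 Escaping non-attracting points

**Theorem 4.2** (Escape). *Let $0$ be a hyperbolic non-attracting fixed point, and let the noise be nondegenerate on a neighborhood $E$ of $0$. There are $r,c>0$, depending only on $f,E,\alpha,D$, such that $B(0,r)\subset E$ and*

$$\Pr[T_e(B(0,r))>k]\le16\,n^2e^{-ck/n}\tag{3}$$

*for all $n\ge1$, all integers $k\ge0$ and every initial distribution. In particular, the process exits within $\lceil 3c^{-1}n\log n\rceil$ steps with probability at least $1-16/n$.*

The idea is to count both unstable expansion and stable contraction as progress. A quadratic form that is positive on the unstable subspace and negative on the stable one can be chosen to grow along the flow at a rate of order $\|x\|^2$. This absorbs the nonlinear error in every direction, so no cone is needed. Giving the unstable part a large weight makes the noise increase the form as well.

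**Lemma 4.3** (One step). *Under the hypotheses of Theorem 4.2, there are $r\in(0,1]$ with $B(0,r)\subset E$, a constant $c\in(0,1/8]$, and a quadratic form $Q$ with $|Q(x)|\le\|x\|^2$, such that the following holds. Put $Z_k=nQ(X(k))$ and $\Delta_k=Z_{k+1}-Z_k$. Whenever $\|X(k)\|<r$,*

$$\mathbb E_k\Delta_k\ge3c\rho_k\qquad\text{and}\qquad\Delta_k^2\le c\rho_k .\tag{4}$$

Thus $Z$ drifts upward at a speed of order at least $\sqrt{1+Z^2}/n$. This suggests measuring progress by $\int dz/\sqrt{1+z^2}=\log g(z)$, where

$$g(z)=z+\sqrt{1+z^2}.$$

*Proof of Theorem 4.2.* Suppose $\|X(k)\|<r$, and put $s=\sqrt{1+Z_k^2}$. Then

$$1\le s\le1+|Z_k|\le n\rho_k\le2n\qquad\text{and}\qquad\Delta_k^2\le2c\le\tfrac14 .$$

The function $g$ is positive and convex, with $g'(z)=g(z)/\sqrt{1+z^2}$. Its tangent line at $Z_k$ therefore gives

$$g(Z_{k+1})\ge g(Z_k)\,(1+\Delta_k/s).$$

Since $1/(1+t)\le1-t+2t^2$ for $t\ge-1/2$, the bounds (4) yield

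$$\mathbb E_k\frac{g(Z_k)}{g(Z_{k+1})}\;\le\;1-\frac{\mathbb E_k\Delta_k}{s}+\frac{2\,\mathbb E_k\Delta_k^2}{s^2}\;\le\;1-\frac{c\rho_k}{s}\;\le\;1-\frac cn .\tag{5}$$

Let $T=T_e(B(0,r))$ and $W_k=\mathbf 1\{T>k\}/g(Z_k)$. By (5), $\mathbb E_kW_{k+1}\le(1-c/n)W_k$, so

$$\mathbb E W_k\le e^{-ck/n}\,\mathbb E W_0.\tag{6}$$

When $T>k$ we have $g(\pm Z_k)\le2s\le4n$. As $g(z)g(-z)=1$, this gives $1/(4n)\le W_k\le4n$. Therefore

$$\Pr[T>k]\le4n\,\mathbb EW_k\le16\,n^2e^{-ck/n}.\qquad\square$$

*Proof of Lemma 4.3.* With $A=\nabla f(0)$, define the quadratic forms

$$Q^u(x)=\int_{-\infty}^0\|e^{tA}P^ux\|^2\,dt,\qquad Q^s(x)=\int_0^{\infty}\|e^{tA}P^sx\|^2\,dt,$$

and let $\tilde Q=KQ^u-4Q^s$ for a constant $K\ge4$. Replacing $x$ by $e^{hA}x$ moves the endpoint $0$ of each integral to $h$. Differentiating at $h=0$ gives

$$\nabla\tilde Q(x)\cdot Ax=K\|P^ux\|^2+4\|P^sx\|^2\ge2\|x\|^2 .$$

*Choice of $K$.* Write $U=U(k+1)$ and $Q^u(x)=x^\top Mx$. The matrix $M$ is positive semidefinite, and it is nonzero because $P^u\neq0$. When $X(k)\in E$, (2) gives $\mathbb E_kQ^u(U)\ge(\alpha/d)\operatorname{Tr}M>0$. Also $Q^s(U)$ is bounded, by (1). So we can fix $K\ge4$ such that $\mathbb E_k\tilde Q(U)\ge2$ whenever $X(k)\in E$.

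*Choice of $r$.* Since $f(x)=Ax+o(\|x\|)$, we can fix $r\le1$ such that $B(0,r)\subset E$ and, on this ball,

$$\nabla\tilde Q(x)\cdot f(x)\ge\|x\|^2,\qquad\|f(x)\|\le1,\qquad|\tilde Q(f(x))|\le1 .$$

*The increment.* Let $x=X(k)\in B(0,r)$. Because $\tilde Q$ is quadratic, the increment of $n\tilde Q(X)$ is exactly

$$\tilde\Delta=\nabla\tilde Q(x)\cdot\big(f(x)+U\big)+\frac1n\,\tilde Q\big(f(x)+U\big).\tag{7}$$

The terms linear in $U$ have conditional mean zero, so

$$\mathbb E_k\tilde\Delta=\nabla\tilde Q(x)\cdot f(x)+\frac{\tilde Q(f(x))+\mathbb E_k\tilde Q(U)}{n}\ge\|x\|^2+\frac1n=\rho_k .$$

Since $\|f(x)+U\|\le1+D$, (7) also bounds $|\tilde\Delta|$ by a constant times $\|x\|+1/n$. Hence $\tilde\Delta^2\le C\rho_k$ for a constant $C$. Enlarge $C$ so that $C\ge1$ and $|\tilde Q(y)|\le C\|y\|^2$ for all $y$. Then $Q=\tilde Q/(3C)$ and $c=1/(9C)$ have the required properties. □

### 4.3 Approaching attracting fixed points

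Nondegeneracy matters only within distance $O(n^{-1/2})$ of the fixed point. Outside that region, the same proof applies to attracting points too.

**Proposition 4.4.** *Let $0$ be any hyperbolic fixed point, and assume only (1). There are $r,b,c>0$ such that, for all $n$, $k$ and initial distributions,*

$$\Pr\big[T_e\big(B(0,r)\setminus B(0,b/\sqrt n)\big)>k\big]\le16\,n^2e^{-ck/n}.$$

*Proof.* Take $K=4$, and choose $r$ and $C$ as above. Let $H=\max_{\|v\|\le1+D}|\tilde Q(v)|$ and $b^2=2H+1$. On $B(0,r)$, (7) gives $\mathbb E_k\tilde\Delta\ge\|x\|^2-H/n$. This is at least $\rho_k/2$ when $\|x\|\ge b/\sqrt n$.

Set $Q=\tilde Q/(6C)$ and $c=1/(36C)$. The second bound in (4) holds on all of $B(0,r)$, and the first holds on $B(0,r)\setminus B(0,b/\sqrt n)$. The proof of Theorem 4.2 now applies with $T$ the exit time of the latter set. □

## 5 Convergence with a gradient-like drift

The two local bounds combine into a global one.

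**Theorem 5.1.** *Let $f\in\mathcal C^1$ be gradient-like, and suppose $X$ stays in a fixed compact set $E$ almost surely. Suppose $E$ contains finitely many fixed points, all hyperbolic, and the noise is nondegenerate near each non-attracting one. Then there are $b>0$ and $\tau=O(n\log n)$ such that*

$$\Pr[T_h(\Gamma)\le\tau]=1-O\Big(\frac{\log n}{n}\Big),\qquad\text{where }\ \Gamma=\bigcup_{\beta\text{ attracting}}B(\beta,b/\sqrt n).$$

The proof follows the outline in [15, Section 5]: the fixed points visited have decreasing values of $V$, so none is visited twice. It is given in Appendix B.

**Remark 5.2.** Theorem 5.1 of [15] is stated with radius $b/n$ in place of $b/\sqrt n$. That version fails for $d\ge3$, and Appendix B gives a counterexample. The escape theorem is not affected.

## References

[1] Y. Bakhtin. Exit asymptotics for small diffusion about an unstable equilibrium. *Stochastic Processes and their Applications*, 118(5):839–851, 2008.

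[2] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[3] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51:898–902, 1945.

[4] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *COLT*, pages 797–842, 2015.

[5] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887, 2017.

[6] H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.

[7] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel Journal of Mathematics*, 40:74–96, 1981.

[8] M. B. Li and M. A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176, 2020.

[9] G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Annals of Probability*, 42(5):1809–1884, 2014.

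[10] E. Mossel. Consensus times for monotone aggregation dynamics. arXiv:2609.04468, 2026.

[11] M. B. Nevel'son and R. Z. Has'minskii. *Stochastic Approximation and Recursive Estimation*. AMS, 1976.

[12] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712, 1990.

[13] O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

[14] A. Ramaswamy and P. Solanki. Polynomial-time handovers from strict and degenerate saddles to local Polyak–Łojasiewicz basins in deep learning. arXiv:2612.31290, 2026.

[15] G. Schoenebeck and F.-Y. Yu. Escaping saddle points: from agent-based models to stochastic gradient descent. Manuscript, `https://cs.gmu.edu/~fangyiyu/papers/Voter-Model2.pdf`.

[16] S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823, 2026.

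[17] J. Yang, W. Hu, and C. J. Li. On the fast convergence of random perturbations of the gradient flow. arXiv:1706.00837, 2017.

## A Conditioning on the current state only

This appendix is relevant only to non-Markov processes for which the covariance bound is known given $X(k)$ but not given the past.

**Proposition A.1.** *In Theorem 4.2, replace $\mathbb E_k$ in (2) by $\mathbb E[\,\cdot\mid X(k)]$. There are still $r>0$ and $\tau=O(n\log n)$ such that $B(0,r)\subset E$ and $\Pr[T_e(B(0,r))>\tau]=O(1/\log n)$.*

*Proof.* Let $r$ be the smaller of the radii in Theorem 4.2 and Proposition 4.4, and take $b$ from the latter. Put $G=B(0,b/\sqrt n)$, with $n$ large enough that $G\subset B(0,r)$. Let $\nu_k$ count the times $j<k$ with $X(j)\in G$. Let $\tau=\lceil\Lambda n\log n\rceil$ for a constant $\Lambda$ chosen below.

*Step 1: $\mathbb E\nu_\tau=O(n)$.* Let $Y$ be the Markov chain that starts with the law of $X(0)$ and whose transition at time $k$ is the conditional law of $X(k+1)$ given $X(k)$. By induction, $Y(k)$ and $X(k)$ have the same law, so we may count the visits of $Y$ instead. The chain $Y$ satisfies (SP), (1) and (2) in its own filtration.

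Differentiability at $0$ and boundedness give $\|f(x)\|\le L\|x\|$ on $B(0,r)$ for some $L$. Split $[0,\tau)$ into $O(1)$ blocks of length at most $(n\log n)/(2C_0)$, with $C_0$ as in Proposition 4.1. In each block, restart the clock at the first visit of $Y$ to $G$, if there is one.

By Proposition 4.1, $Y$ then leaves $B(0,r)$ within the block with probability $O(n^{-1/2})$. This event contributes $O(\sqrt n\log n)$ expected visits. On $G$ we have $|Z|\le b^2$, so $g(Z)$ lies between two positive constants. By (6), the probability of being in $G$ after $j$ more steps without having left $B(0,r)$ is $O(e^{-cj/n})$. Summing over $j$ gives $O(n)$ expected visits per block.

*Step 2: a path with few visits to $G$ escapes.* Return to $X$, now with $Q$ and $c$ from Proposition 4.4. Let $T=T_e(B(0,r))$ and $W_k=\mathbf 1\{T>k\}/g(Z_k)$.

On $B(0,r)\setminus G$, (5) holds without any covariance assumption. On $G$ we have $\mathbb E_k\Delta_k\ge-H/n$ and $\Delta_k^2\le c(b^2+1)/n$. So there the first inequality in (5) bounds its left side by $e^{(C_1-c)/n}$, for a constant $C_1>0$ independent of $\Lambda$. Hence $W_k\,e^{(ck-C_1\nu_k)/n}$ is a supermartingale, and

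$$\Pr[T>\tau,\ \nu_\tau\le n\log n]\le16\,n^{2+C_1-c\Lambda}.$$

Take $\Lambda=(3+C_1)/c$. By Step 1 and Markov's inequality, $\Pr[\nu_\tau>n\log n]=O(1/\log n)$. Adding the two bounds completes the proof. □

## B Proofs for Section 5

*Proof of Theorem 5.1.* Let $m$ be the number of fixed points in $E$. The bounds of Theorem 4.2 and Proposition 4.4 persist when $r$ or $c$ decreases or $b$ increases. So we may use the same $r,b,c$ at all fixed points $\beta\in E$, with the balls $B(\beta,r)$ disjoint. Each step has length at most $L/n$, where $L=1+D+\max_E\|f\|$.

Using compactness and continuity, choose in order:

- $\kappa>0$ with $\nabla V\cdot f\le-2\kappa$ on $E\setminus\bigcup_\beta B(\beta,r/2)$, and put $\delta=\kappa r/(4L)$;
- $\varepsilon\in(0,r/2)$ with $|V-V(\beta)|\le\delta/4$ on each $B(\beta,\varepsilon)$, and put $N=\bigcup_\beta B(\beta,\varepsilon)$;
- $\kappa'>0$ with $\nabla V\cdot f\le-2\kappa'$ on $E\setminus N$.

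Set

$$\tau_0=\lceil3c^{-1}n\log n\rceil,\qquad\tau_1=\Big\lceil\frac{n}{\kappa'}\big(\delta+\max_EV-\min_EV\big)\Big\rceil,\qquad\tau=(m+1)(\tau_0+\tau_1).$$

*Away from fixed points.* Consider the martingale $S_k=\frac1n\sum_{j<k}\nabla V(X(j))\cdot U(j+1)$. Since $\nabla V$ is uniformly continuous on compact sets,

$$V(X(k+1))-V(X(k))=\tfrac1n(\nabla V\cdot f)(X(k))+S_{k+1}-S_k+o(1/n),$$

with a uniform error term. By Kolmogorov's maximal inequality, $\max_{k\le\tau}|S_k|\le\delta/8$ except with probability $O(\tau/n^2)$. Assume this bound holds and $n$ is large.

If $X$ avoids $N$ during $[k,l)$, where $l\le\tau$, then

$$V(X(l))-V(X(k))\le\frac\delta4-\frac{\max\{\kappa'(l-k),\ \kappa J\}}{n},\tag{8}$$

where $J$ counts the times in $[k,l)$ spent outside $\bigcup_\beta B(\beta,r/2)$. In particular, $l-k<\tau_1$.

*Near fixed points.* Let $\sigma_1=T_h(N)$. Given $\sigma_i<\infty$, let $\beta_i$ be the fixed point within distance $\varepsilon$ of $X(\sigma_i)$. Let $\theta_i\ge\sigma_i$ be the first time at which $X$ is in $\Gamma$ or outside $B(\beta_i,r)$. Let $\sigma_{i+1}\ge\theta_i$ be the next time in $N$.

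Apply Theorem 4.2 or Proposition 4.4 to the process restarted at $\sigma_i$. Except with probability $16m/n$, we get $\theta_i-\sigma_i\le\tau_0$ for every $i\le m$ with $\sigma_i<\infty$. Assume this too. Then $\sigma_{m+1}\le\tau$.

*Descent.* Suppose $T_h(\Gamma)>\tau$, and fix $i\le m$. Then $X(\theta_i)\notin B(\beta_i,r)$. Let $k-1$ be the last time before $\theta_i$ spent in $B(\beta_i,\varepsilon)$, so that $V(X(k))\le V(\beta_i)+\delta/4+o(1)$.

During $[k,\sigma_{i+1})$ the process avoids $N$ and crosses $B(\beta_i,r)\setminus B(\beta_i,r/2)$. The crossing gives $J\ge nr/(2L)-1\ge nr/(4L)$, so $\kappa J/n\ge\delta$. By (8),

$$V(\beta_{i+1})\le V(X(\sigma_{i+1}))+\frac\delta4\le V(\beta_i)+\frac{3\delta}4-\delta+o(1)<V(\beta_i).$$

Thus $\beta_1,\dots,\beta_{m+1}$ are distinct fixed points in $E$, a contradiction. □

*The counterexample of Remark 5.2.* Let $d\ge3$, $f(x)=-x$, $E=[-1,1]^d$ and $X(0)=(1,\dots,1)$. Let the $U(k)$ be independent and uniform on $\{-1,1\}^d$. The flow and the process both stay in $E$, and all hypotheses of [15, Theorem 5.1] hold.

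For $k\le n/4$, every coordinate of $X(k)$ is at least $1/2$. For $k>n/4$, each coordinate is a constant plus a sum of independent signs with weights $n^{-1}(1-1/n)^j$, $0\le j<k$. At least $n/4$ of these weights are at least $3/(4n)$.

Erdős [3] proved that a sum of $\ell$ independent uniform signs with weights at least $w$ lies in any given open interval of length $2w$ with probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}=O(\ell^{-1/2})$. Condition on the remaining signs, and cover $(-b/n,b/n)$ by $O(1)$ such intervals. Since the coordinates are independent,

$$\Pr[\|X(k)\|<b/n]=O(n^{-d/2}).$$

So for every constant $b$, the probability of hitting $B(0,b/n)$ within $O(n\log n)$ steps is $O(n^{1-d/2}\log n)=o(1)$. □
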